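\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\newenvironment{pf}[1][Proof]
  {\par\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Three-Stage Identification of Linear Systems Driven by
L\'evy Processes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Linear systems driven by the increments of a L\'evy process serve as models
for dependent data with jumps, in finance and elsewhere. The law of their
noise is often available only through its characteristic function.
Gerencs\'er and M\'anfay proposed a three-stage method for identifying such
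systems, based on the empirical characteristic function (ECF). Their main
result represents the estimation error as an average of martingale
differences, up to a remainder of order $1/N$ in every $L^q$. It also gives
the asymptotic covariance matrix, and shows that this reaches the maximum
likelihood bound when all frequencies are used. We give a short and complete
proof. All three stages are analyzed with one moment bound and one
deterministic inequality, and no theory of mixing processes is needed.

\section{Introduction}

Many L\'evy processes used in modelling, such as the CGMY process
\cite{CGMY}, have a simple characteristic function but no convenient density.
The maximum likelihood (ML) method is then hard to apply, and it is natural
to fit the characteristic function instead. For i.i.d.\ data Feuerverger and
McDunnough \cite{FM} showed that the loss of efficiency can be made
arbitrarily small, and Carrasco and Florens \cite{CF02} removed it by using a
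continuum of frequencies.

Gerencs\'er and M\'anfay \cite{GM} carried this idea over to linear systems,
see also \cite{thesis}. They estimate the dynamics by the prediction error
(PE) method, fit the noise parameters to the residuals, and then estimate the
dynamics again from ECF scores. The purpose of this paper is to prove their
main result in a simpler way. It consists of the error expansion of the final
estimator (Theorems 7.1 and 7.2 of \cite{GM}), the covariance formula
(Theorem 8.1) and the efficiency identity (Section 8.1). These are our
Theorems \ref{thm:main}, \ref{thm:cov} and \ref{thm:eff}. The covariance
formula of \cite{GM} needs one qualification: it is exact when the
frequencies come in pairs $\pm u$, and is an upper bound in general. We give
the exact formula in both cases.

The argument of \cite{GM} follows the scheme of Gerencs\'er \cite{G90}, which
is written out for a related estimator in \cite[Section 6]{GMfin}. The scores
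are shown to be $L$-mixing, and the moment and maximal inequalities of that
theory \cite{G89} are applied. An implicit function theorem locates the
estimator on an event of high probability. A random Hessian is inverted on
this event to get a first error bound, which is substituted back to get the
expansion. Each stage is analyzed as a function of the parameter supplied by
the previous one, and efficiency is deduced from the theorem of \cite{CF02}.

Three observations make most of this unnecessary. First, every score is built
from averages $N^{-1}\sum_n F(\eps_n(\theta))$ of functions of the residuals,
and from their gradients. Changing one noise variable changes such an average
by an amount of order $1/N$, and this gives the only moment bound we need.
Second, the error expansion is a deterministic inequality, valid for every
cost function and hence for every sample. There are no exceptional events, no
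random matrix is inverted, and earlier estimates can be plugged in directly.
Third, the asymptotic cost of the last stage does not depend on the noise
parameter used in it.

The tools themselves are known. Measuring dependence by resampling one input
is the method of Wu \cite{Wu}. Bounding a supremum by integrals of
derivatives is standard, see Yoshida \cite{Yoshida}. Kuchibhotla \cite{Kuchi}
develops deterministic inequalities for M-estimators, and our Lemma
\ref{lem:det} is an elementary global inequality of that kind. The third
observation extends a remark made in \cite{GM} at the true parameter; the
same orthogonality underlies the adaptive estimators of Kreiss \cite{Kreiss}.
For efficiency we use the projection of the score, as do Carrasco and Florens
\cite{CF14} and, for finite sets of frequencies, Zabolotnii \cite{Zab}. We
include that argument for completeness. Beyond elementary analysis and
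probability we rely on two textbook facts, Burkholder's inequality and the
polar decomposition, both stated where they are used.

\subsection{Discrete-time L\'evy systems}

Let $e_n$, $n\in\mathbb Z$, be the increments of a L\'evy process over
consecutive intervals of equal length. They are i.i.d., and their
characteristic function is the member $\varphi(u,\eta^*)$ of a known family
$\varphi(u,\eta)$. We observe $y_1,\dots,y_N$, where $(y_n)$ is the
stationary scalar output of
\[
x_{n+1}=H(\theta^*)x_n+B(\theta^*)e_n,\qquad y_n=L(\theta^*)x_n+e_n .
\]
The parameters range over open sets $G_\theta\subset\R^p$ and
$G_\eta\subset\R^r$. Estimates are sought in compact sets
$D_\theta\subset G_\theta$ and $D_\eta\subset G_\eta$, which contain the true
values $\theta^*$ and $\eta^*$ in their interiors.

\begin{cond}\label{c:stab}
The matrices $H,B,L$ are $C^3$ functions on $G_\theta$, and $H$ and $H-BL$
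are stable there, that is, have spectral radius less than $1$. For each $u$
the function $\varphi(u,\cdot)$ is $C^2$ on $G_\eta$.
\end{cond}

\begin{cond}\label{c:mom}
$\E e_0=0$, and $\E|e_0|^q<\infty$ for all $q\ge1$.
\end{cond}

These are the standing assumptions of \cite{GM}. Smoothness of the system is
understood as its authors explain it in \cite[Section 5]{GMzeros}, and two
derivatives in $\eta$ are what their Hessians require. They state the moment
condition in terms of the L\'evy measure, which is equivalent by
\cite[Theorem 25.3]{Sato}.

\begin{defn}
We write $X_N=O_M(r_N)$ if $\sup_N\|X_N\|_q/r_N<\infty$ for every $q\ge1$,
where $\|X\|_q=(\E|X|^q)^{1/q}$.
\end{defn}

By the Cauchy--Schwarz inequality, $O_M(r_N)\,O_M(r_N')=O_M(r_Nr_N')$. For a
function $v$ of a parameter, $\|v\|_{C^m}$ is the sum of the supremum norms,
over the compact domain of that parameter, of the partial derivatives of
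orders $0,\dots,m$. The conjugate transpose is denoted by $\dagger$. The
letter $c$ stands for non-random constants that do not depend on $N$ or on
time indices.

\section{The three-stage method}

Running the inverse system from a zero initial state gives the residuals
\[
\eps_n(\theta)=\sum_{k=0}^{n-1}b_k(\theta)y_{n-k},\qquad
b_0=1,\quad b_k=-L(H-BL)^{k-1}B\quad(k\ge1).
\]
Extending the sum to infinity gives their stationary version, which has the
form
\begin{equation}\label{eq:ma}
\eps^{(s)}_n(\theta)=e_n+\sum_{k\ge1}a_k(\theta)e_{n-k},
\qquad a_k(\theta^*)=0 .
\end{equation}
The coefficients and their derivatives decay geometrically, see the Appendix.
Thus the derivatives of $\eps_n^{(s)}$ have mean zero and depend only on
$e_{n-1},e_{n-2},\dots$ Put $d_n=\nabla\eps_n^{(s)}(\theta^*)$ and
$R_P=\E[d_nd_n^T]$. For a function $F$ on $\R$ define
\[
S_NF(\theta)=\frac1N\sum_{n=1}^NF(\eps_n(\theta)),\qquad
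SF(\theta)=\E F(\eps_0^{(s)}(\theta)).
\]

Fix real frequencies $u_1,\dots,u_M$ and form the column vectors
\begin{gather*}
\Phi(x)=(e^{iu_kx})_k,\qquad \varphi(\eta)=(\varphi(u_k,\eta))_k,\\
\xi(x)=\Phi(x)-\varphi(\eta^*),\qquad \psi=(iu_k\varphi(u_k,\eta^*))_k .
\end{gather*}
Let $K_E$ and $K$ be Hermitian positive definite weighting matrices of orders
$M$ and $Mp$. The method of \cite{GM} is as follows.
\begin{enumerate}
\item Obtain $\hat\theta_N$ from the cost function
$V_{P,N}(\theta)=\frac1{2N}\sum_{n=1}^N\eps_n(\theta)^2$.
\item Obtain $\hat\eta_N$ from $V_{E,N}(\hat\theta_N,\cdot)$, where
\[
V_{E,N}(\theta,\eta)
=\tfrac12\big|K_E^{-1/2}\big(S_N\Phi(\theta)-\varphi(\eta)\big)\big|^2 .
\]
\item For a given $\eta$ obtain $\tilde\theta_N(\eta)$ from
$V_N(\cdot,\eta)=\frac12|K^{-1/2}h_N(\cdot,\eta)|^2$, where
\[
h_N(\theta,\eta)=\frac1N\sum_{n=1}^N
\big(\Phi(\eps_n(\theta))-\varphi(\eta)\big)\otimes\nabla\eps_n(\theta).
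\]
The final estimate is $\tilde\theta_N(\hat\eta_N)$.
\end{enumerate}
In each stage the estimate is the stationary point of the cost function in
$D_\theta$ or $D_\eta$. If there is none, or more than one, any measurable
choice of a point of the domain will do. One may equally take a minimizer
over the domain. Our results cover all these conventions.

\section{A moment bound and a deterministic inequality}

The first lemma, proved in the Appendix, contains all the moment estimates
that we use.

\begin{lem}\label{lem:avg}
Let $F:\R\to\mathbb C$ be smooth, with $F$ and each of its derivatives of at
most polynomial growth. Under Conditions \ref{c:stab} and \ref{c:mom} the
function $SF$ is $C^3$, it may be differentiated under the expectation, and
\begin{gather}
\|S_NF-SF\|_{C^3}=O_M(N^{-1/2}),\label{eq:unif}\\
\nabla S_NF(\theta^*)=\frac1N\sum_{n=1}^NF'(e_n)d_n+O_M(N^{-1}),
\label{eq:init}\\
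\nabla SF(\theta^*)=0,\qquad \nabla^2SF(\theta^*)=\E[F''(e_0)]\,R_P .
\label{eq:der}
\end{gather}
\end{lem}

The second lemma involves no probability.

\begin{lem}\label{lem:det}
Let $W$ be a real $C^2$ function on an open set containing the compact set
$D$. Suppose that $W$ attains its minimum over the open set at an interior
point $x^*$ of $D$, that it has no other stationary point in $D$, and that
\begin{equation}\label{eq:reg}
\nabla W(x)=R(x-x^*)+O(|x-x^*|^2)
\end{equation}
with $R$ nonsingular. Then there are $\delta_0,c>0$ such that the following
holds for every real function $V$ that is $C^2$ near $D$, with
$\delta=\|V-W\|_{C^2}$.

If $\delta<\delta_0$, then $V$ has exactly one stationary point in $D$, and
this is its only minimizer over $D$. If $\hat x$ is this point when
$\delta<\delta_0$, and any point of $D$ otherwise, then
\begin{equation}\label{eq:det}
|\hat x-x^*|\le c\,\delta,\qquad
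|\hat x-x^*+R^{-1}\nabla V(x^*)|\le c\,\delta^2 .
\end{equation}
\end{lem}

\begin{pf}
We have $|x-x^*|\le c|\nabla W(x)|$ on $D$, by (\ref{eq:reg}) near $x^*$ and
by compactness elsewhere. So every stationary point $x\in D$ of $V$ satisfies
\[
|x-x^*|\le c\,|\nabla(W-V)(x)|\le c\,\delta .
\]
Also $W>W(x^*)$ on $\partial D$, since another minimizer would be stationary.
For small $\delta$ the minimizers of $V$ over $D$ are therefore interior, and
hence stationary. The Hessian $R$ of $W$ at $x^*$ is positive definite, so
for small $\delta$ the function $V$ is strictly convex on a fixed ball in $D$
around $x^*$. This ball then contains all stationary points of $V$ in $D$, so
there is exactly one. At this point, by (\ref{eq:reg}) and the mean value
inequality,
\[
0=\nabla W(\hat x)+\nabla(V-W)(\hat x)
 =R(\hat x-x^*)+\nabla V(x^*)+O(\delta^2).
\]
This proves the lemma for $\delta$ less than some $\delta_0$. For
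$\delta\ge\delta_0$ both bounds hold after enlarging $c$, because $D$ is
bounded and $|\nabla V(x^*)|\le\delta$.
\end{pf}

Relation (\ref{eq:reg}) holds at a minimum of any $C^3$ function. It also
holds for $W=\frac12|K^{-1/2}g|^2$ when $g$ is $C^2$ and $g(x^*)=0$. Indeed,
writing $g'$ for the Jacobian, we have
\begin{equation}\label{eq:ls}
\nabla W=\re\,(g'^\dagger K^{-1}g),\qquad\text{so that}\qquad
R=\re\,\big(g'(x^*)^\dagger K^{-1}g'(x^*)\big).
\end{equation}

\section{The PE method and the estimation of the noise parameters}

The asymptotic cost functions of the first two stages are
\[
W_P(\theta)=\tfrac12\E\big[\eps_0^{(s)}(\theta)^2\big],\qquad
W_E(\eta)=\tfrac12\big|K_E^{-1/2}(\varphi(\eta^*)-\varphi(\eta))\big|^2 .
\]
By (\ref{eq:ma}) we have $W_P=\frac12\E[e_0^2](1+\sum_ka_k^2)$, so $W_P$ is
minimal at $\theta^*$. Its Hessian there is $R_P$, by (\ref{eq:der}). The
function $W_E$ is minimal at $\eta^*$, and we denote its Hessian there by
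$R_E$.

\begin{cond}\label{c:first}
The only stationary points of $W_P$ in $D_\theta$ and of $W_E$ in $D_\eta$
are $\theta^*$ and $\eta^*$. The matrices $R_P$ and $R_E$ are nonsingular.
\end{cond}

All of this is used in \cite{GM}. There uniqueness for $W_P$ is quoted from
\cite{AS}, uniqueness for $W_E$ is the case $\theta=\theta^*$ of Condition
6.1, and both Hessians are inverted.

\begin{thm}\label{thm:first}
Under Conditions \ref{c:stab}, \ref{c:mom} and \ref{c:first} the errors of
$\hat\theta_N$ and $\hat\eta_N$ are $O_M(N^{-1/2})$, and
\begin{align*}
\hat\theta_N-\theta^*&=-R_P^{-1}\nabla V_{P,N}(\theta^*)+O_M(N^{-1}),\\
\hat\eta_N-\eta^*&=-R_E^{-1}\nabla_\eta V_{E,N}(\theta^*,\eta^*)+O_M(N^{-1}).
\end{align*}
\end{thm}

\begin{pf}
For $\hat\theta_N$ combine Lemma \ref{lem:det} with (\ref{eq:unif}) for
$F(x)=x^2/2$.

Put $z_N(\theta)=S_N\Phi(\theta)-\varphi(\eta^*)$. By (\ref{eq:unif}) and
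(\ref{eq:der}), $z_N(\theta^*)$ and $z_N'(\theta^*)$ are $O_M(N^{-1/2})$, and
$\|z_N\|_{C^2}=O_M(1)$. Hence
\begin{align*}
|z_N(\hat\theta_N)-z_N(\theta^*)|
&\le|z_N'(\theta^*)|\,|\hat\theta_N-\theta^*|
 +c\,\|z_N\|_{C^2}|\hat\theta_N-\theta^*|^2\\
&=O_M(N^{-1}).
\end{align*}
The inequality is Taylor's formula in a fixed ball around $\theta^*$, and is
trivial outside it. With $z=z_N(\hat\theta_N)$ we get
\[
\|V_{E,N}(\hat\theta_N,\cdot)-W_E\|_{C^2}\le c(|z|+|z|^2)=O_M(N^{-1/2}).
\]
Now apply Lemma \ref{lem:det}. The gradient
$\nabla_\eta V_{E,N}(\theta,\eta^*)$ is a fixed real-linear function of
$z_N(\theta)$, so replacing $\hat\theta_N$ by $\theta^*$ changes it by
$O_M(N^{-1})$.
\end{pf}

\section{Re-estimation of the dynamics by the ECF method}

The asymptotic cost of the third stage is
$W(\theta,\eta)=\frac12|K^{-1/2}g(\theta,\eta)|^2$, where
\[
g(\theta,\eta)=\E\Big[\big(\Phi(\eps_0^{(s)}(\theta))-\varphi(\eta)\big)
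\otimes\nabla\eps_0^{(s)}(\theta)\Big].
\]
The scores of this stage are gradients. Let $F_0(x)=x$ and
$F_k(x)=\int_0^xe^{iu_kt}\,dt$ for $1\le k\le M$. Then the $k$-th block of
$h_N(\theta,\eta)$ is
\begin{equation}\label{eq:key}
\nabla S_NF_k(\theta)-\varphi(u_k,\eta)\,\nabla S_NF_0(\theta),
\end{equation}
and that of $g$ is the same with $S$ in place of $S_N$. Since the noise has
mean zero, $SF_0$ vanishes identically. Therefore \emph{$g$ and $W$ do not
depend on $\eta$}, and we drop this argument. The blocks of $g$ are the $C^2$
functions $\nabla SF_k$, and (\ref{eq:der}) and (\ref{eq:ls}) give
\begin{gather*}
g(\theta^*)=0,\qquad \Gamma:=g'(\theta^*)=\psi\otimes R_P,\\
R:=\nabla^2W(\theta^*)=\re\,(\Gamma^\dagger K^{-1}\Gamma).
\end{gather*}
In particular, the matrices $R^*(\eta)$ of \cite{GM} all coincide with $R$.
Condition 7.1 of that paper, together with the invertibility used in its
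statements, reads as follows.

\begin{cond}\label{c:third}
The only stationary point of $W$ in $D_\theta$ is $\theta^*$, and $R$ is
nonsingular.
\end{cond}

\begin{thm}\label{thm:main}
Assume Conditions \ref{c:stab}, \ref{c:mom} and \ref{c:third}. For any
$D_\eta$-valued random variables $\eta_N$, and so for any fixed $\eta$,
\begin{equation}\label{eq:any}
\tilde\theta_N(\eta_N)-\theta^*
=-R^{-1}\nabla_\theta V_N(\theta^*,\eta_N)+O_M(N^{-1}).
\end{equation}
Suppose also that $\varphi(\eta_N)-\varphi(\eta^*)=O_M(N^{-1/2})$, as is the
case for $\eta_N=\hat\eta_N$ under Condition \ref{c:first}. Then
\begin{align}
\tilde\theta_N(\eta_N)-\theta^*
&=-R^{-1}\nabla_\theta V_N(\theta^*,\eta^*)+O_M(N^{-1})\label{eq:true}\\
&=-\frac1N\sum_{n=1}^N R^{-1}\re\big(\Gamma^\dagger K^{-1}
  (\xi(e_n)\otimes d_n)\big)+O_M(N^{-1}).\label{eq:mart}
\end{align}
\end{thm}

\begin{pf}
By (\ref{eq:key}), (\ref{eq:unif}) and $|\varphi(u_k,\eta)|\le1$,
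\[
\delta_N:=\sup_{\eta}\|h_N(\cdot,\eta)-g\|_{C^2}=O_M(N^{-1/2}).
\]
The product rule gives
$\|V_N(\cdot,\eta)-W\|_{C^2}\le c(\delta_N+\delta_N^2)$ for all $\eta$ at
once. Lemma \ref{lem:det}, applied to each sample, proves (\ref{eq:any}).

At $\theta^*$ the function $h_N(\cdot,\eta)$ is $O(\delta_N)$ and its
Jacobian is $\Gamma+O(\delta_N)$. Hence, uniformly in $\eta$,
\begin{equation}\label{eq:grad}
\nabla_\theta V_N(\theta^*,\eta)
=\re\big(\Gamma^\dagger K^{-1}h_N(\theta^*,\eta)\big)+O(\delta_N^2).
\end{equation}
By (\ref{eq:key}),
\[
h_N(\theta^*,\eta_N)-h_N(\theta^*,\eta^*)
=\big(\varphi(\eta^*)-\varphi(\eta_N)\big)\otimes\nabla S_NF_0(\theta^*).
\]
Both factors are $O_M(N^{-1/2})$, so (\ref{eq:true}) follows. Inserting
(\ref{eq:init}) into (\ref{eq:key}) and (\ref{eq:grad}) gives
(\ref{eq:mart}). Finally, $\hat\eta_N$ satisfies the hypothesis by Theorem
\ref{thm:first}, since $|\varphi(\eta)-\varphi(\eta^*)|\le c|\eta-\eta^*|$ on
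$D_\eta$.
\end{pf}

\section{Covariance and efficiency of the ECF method}

Let $C=\E[\xi(e_0)\xi(e_0)^\dagger]$, so that
\begin{equation}\label{eq:C}
\begin{gathered}
C_{kl}=\gamma(u_k,u_l),\\
\gamma(u,t):=\varphi(u-t,\eta^*)-\varphi(u,\eta^*)\varphi(-t,\eta^*).
\end{gathered}
\end{equation}
Assume that $C$ is nonsingular. This is automatic if $e_0$ has a density and
the $u_k$ are distinct and nonzero, since a nonzero trigonometric polynomial
has isolated zeros. Define
\[
J=\psi^\dagger C^{-1}\psi,\qquad \ell(x)=\psi^\dagger C^{-1}\xi(x).
\]
The definition of $C$ gives
\begin{equation}\label{eq:ell}
\E\big[\xi(e_0)\overline{\ell(e_0)}\big]=\psi,\qquad \E|\ell(e_0)|^2=J .
\end{equation}

\begin{thm}\label{thm:cov}
Choose $K=C\otimes R_P$, and assume all the hypotheses of Theorem
\ref{thm:main}. Then
\[
\Cov\,\tilde\theta_N(\eta_N)
=\frac{J-\E[(\im\ell(e_0))^2]}{NJ^2}\,R_P^{-1}+O(N^{-3/2}).
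\]
If the set of frequencies is symmetric about $0$, then $\ell$ is real, and
\begin{equation}\label{eq:cov}
\Cov\,\tilde\theta_N(\eta_N)
=\frac1N(\psi^\dagger C^{-1}\psi)^{-1}R_P^{-1}+O(N^{-3/2}).
\end{equation}
\end{thm}

\begin{pf}
Now $\Gamma^\dagger K^{-1}=(\psi^\dagger C^{-1})\otimes I_p$ and $R=JR_P$, so
(\ref{eq:mart}) becomes
\[
\tilde\theta_N(\eta_N)-\theta^*
=-\frac1{NJ}R_P^{-1}\sum_{n=1}^N\re\ell(e_n)\,d_n+O_M(N^{-1}).
\]
The variable $\ell(e_n)$ has mean zero and is independent of the past. Thus
the summands are uncorrelated, each with covariance
$\E[(\re\ell(e_0))^2]R_P$. The remainder contributes $O(N^{-3/2})$ by the
Cauchy--Schwarz inequality, and (\ref{eq:ell}) gives the first formula.
Conjugating $\ell$ amounts to replacing every $u_k$ by $-u_k$. For a
symmetric set this only reorders the frequencies, which leaves $\ell$
unchanged.
\end{pf}

Symmetry cannot simply be omitted from (\ref{eq:cov}). Take one frequency
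$u\ne0$ and a symmetric noise with a density and with
$\varphi(u,\eta^*)\ne0$. Then $\im\ell(x)$ is a nonzero multiple of
$\cos ux-\varphi(u,\eta^*)$, and the asymptotic covariance is strictly
smaller than $J^{-1}R_P^{-1}$.

\subsection{Comparison with the ML method}

Suppose that $e_0$ has a locally absolutely continuous density $f$ with
finite Fisher information
\[
\mu=\E[s(e_0)^2],\qquad s=-f'/f .
\]
The benchmark is the asymptotic covariance $\mu^{-1}R_P^{-1}$ of the ML
estimator, see \cite{GMR}. We therefore have to compare $J$ with $\mu$.

For the continuum of frequencies take a probability measure $\pi$ with
support $\R$, and let $\mathcal C$ be the integral operator on $L^2(\pi)$
with the kernel $\gamma$ of (\ref{eq:C}). Write $\|v\|_{\mathcal C}$ for the
least norm of a solution $w$ of $\mathcal C^{1/2}w=v$. The counterpart of $J$
is $\|iu\varphi(u,\eta^*)\|_{\mathcal C}^2$, and the efficiency statement of
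\cite{GM} is that this number equals $\mu$.

\begin{thm}\label{thm:eff}
Under the above assumptions
$\|iu\varphi(u,\eta^*)\|_{\mathcal C}^2=\mu$. Moreover, $J$ increases to
$\mu$ along any increasing sequence of finite sets of nonzero frequencies
whose union is dense in $\R$.
\end{thm}

\begin{pf}
Let $\mathcal H$ be the space of complex functions in $L^2(f\,dx)$ with mean
zero, and let $\xi_u(x)=e^{iux}-\varphi(u,\eta^*)$. For $v\in\mathcal H$ put
\[
Tv(u)=\E[\xi_u(e_0)v(e_0)]=\int e^{iux}v(x)f(x)\,dx .
\]
This is a continuous function bounded by $\|v\|$. If it vanishes on a dense
set, then $v=0$ by the uniqueness of Fourier transforms. Since $f'=0$ almost
everywhere on $\{f=0\}$, we have $f'=-sf\in L^1(\R)$. Integration by parts
gives $s\in\mathcal H$ and
\begin{equation}\label{eq:Ts}
Ts(u)=iu\varphi(u,\eta^*).
\end{equation}

The bounded operator $T:\mathcal H\to L^2(\pi)$ is injective, and
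$TT^\dagger$ has the kernel
$\E[\xi_u(e_0)\overline{\xi_t(e_0)}]=\gamma(u,t)$. By the polar
decomposition, a bounded injective operator can be written as
$T=(TT^\dagger)^{1/2}U$, with $U$ an isometry onto $(\ker TT^\dagger)^\perp$.
So $Ts=\mathcal C^{1/2}Us$, and
$\|Ts\|_{\mathcal C}^2=\|Us\|^2=\|s\|^2=\mu$.

For a finite set, (\ref{eq:ell}) and (\ref{eq:Ts}) say that $\ell$ is the
orthogonal projection of $s$ on the span of the $\xi_{u_k}$, and that
$J=\|\ell\|^2$. These spans increase. A vector $v$ orthogonal to all of them
has $T\bar v=0$ on a dense set, and so is zero. Hence $\ell\to s$ in
$\mathcal H$ and $J\uparrow\mu$.
\end{pf}

\section{Discussion}

Theorem 7.2 of \cite{GM} does not list Condition \ref{c:first} among its
hypotheses, although its proof uses the resulting rate of $\hat\eta_N$. If
the first two estimates are taken to be minimizers, this condition can in
fact be dropped from Theorems \ref{thm:main} and \ref{thm:cov}. To see this,
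note that $R_P$ is nonsingular because $R$ is. A minimizer
$\theta\in D_\theta$ of $W_P$ has $\eps_n^{(s)}(\theta)=e_n$, hence
$g(\theta)=0$, hence $\theta=\theta^*$ by Condition \ref{c:third}. Fix a
closed ball in $D_\theta$ around $\theta^*$ containing no other stationary
point of $W_P$. When $\delta=\|V_{P,N}-W_P\|_{C^2}$ is small, $\hat\theta_N$
lies in this ball, and Lemma \ref{lem:det} on the ball gives
$|\hat\theta_N-\theta^*|\le c\delta$. For other $\delta$ this bound is
trivial. So $z_N(\hat\theta_N)=O_M(N^{-1/2})$ as before. Comparing the costs
of $\hat\eta_N$ and $\eta^*$ gives
$|\varphi(\hat\eta_N)-\varphi(\eta^*)|\le c|z_N(\hat\theta_N)|$, as required.

The proofs never estimate the probability that a gradient equation has a
unique solution. If this is wanted, Lemma \ref{lem:det} and Markov's
inequality show, under Conditions \ref{c:first} and \ref{c:third}, that in
each stage it is $1-O(N^{-m})$ for every $m$.

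As in \cite{GM}, the statement for the continuum is an identity for the
covariance formula, and no estimator is constructed from it. The second part
of Theorem \ref{thm:eff} connects it with actual estimators. If the
hypotheses of Theorem \ref{thm:cov} hold along an increasing sequence of
symmetric sets with dense union, then the asymptotic covariances decrease to
that of the ML estimator.

\appendix

\section{Averages of functions of the residuals}

We use Burkholder's inequality \cite{Burk} in the following form. For $q\ge2$
and martingale differences $m_0,\dots,m_N$ in $L^q$,
\begin{equation}\label{eq:burk}
\Big\|\sum_jm_j\Big\|_q
\le c_q\Big\|\Big(\sum_j|m_j|^2\Big)^{1/2}\Big\|_q
\le c_q\Big(\sum_j\|m_j\|_q^2\Big)^{1/2}.
\end{equation}

\begin{pf}[Proof of Lemma \ref{lem:avg}]
The residuals depend on $\theta$ only through the list $w\in\R^d$ of the
entries of $H,B,L$. We take $w$ as the parameter, keeping the data $(y_n)$
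fixed, because in $w$ we may differentiate as often as we like. The set where
$H-BL$ is stable is open. Let $Q$ be a closed cube in it.

For $\lambda<1$ close enough to $1$ we have on $Q$
\[
(H-BL)^k=\frac1{2\pi i}\oint_{|z|=\lambda}z^k(zI-H+BL)^{-1}\,dz .
\]
So $|\partial^\alpha b_k|\le c_\alpha\lambda^k$ on $Q$ for every multi-index
$\alpha$. After increasing $\lambda<1$ the same holds for $a_k$, which is the
convolution of $(b_k)$ with the impulse response of the true system. Thus
$\partial^\alpha\eps_n^{(s)}$ is bounded on $Q$ by
$c_\alpha\sum_{k\ge0}\lambda^k|e_{n-k}|$, which has all moments. It follows
that $SF$ is smooth in $w$, hence $C^3$ in $\theta$, and may be
differentiated under the expectation. At $\theta^*$ the gradient and the
Hessian of $F(\eps_0^{(s)}(\theta))$ are
\[
F'(e_0)d_0\qquad\text{and}\qquad
F''(e_0)d_0d_0^T+F'(e_0)\nabla^2\eps_0^{(s)}(\theta^*).
\]
The derivatives of $\eps_0^{(s)}$ have mean zero and are independent of
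$e_0$, so (\ref{eq:der}) follows.

\emph{A fixed parameter.} Fix $\alpha$, $q\ge2$ and $w\in Q$. The constants
below do not depend on $w$. By the chain rule
\[
\partial^\alpha\big[F(\eps_n^{(s)})\big]=\Lambda(Y_n),\qquad
Y_n=(\partial^\beta\eps_n^{(s)})_{\beta\le\alpha},
\]
where $\Lambda$ is a fixed function whose gradient has polynomial growth. Put
$X=\sum_{n=1}^N\Lambda(Y_n)$. Let $X'$ be formed in the same way from vectors
$Y_n'$ whose moments of each order are uniformly bounded. The mean value and
Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:lip}
\|X-X'\|_q\le c\sum_{n=1}^N\|Y_n-Y_n'\|_{2q}.
\end{equation}

We use this twice. First, form $Y_n'$ from $\eps_n$ instead of
$\eps_n^{(s)}$. Then $\|Y_n-Y_n'\|_{2q}\le c\lambda^n$, so
$\|X-N\partial^\alpha S_NF\|_q\le c$. For $|\alpha|=1$ and $w=w(\theta^*)$
this gives (\ref{eq:init}).

Second, $X$ is a function of the independent inputs $\zeta_0=(e_k)_{k\le0}$
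and $\zeta_j=e_j$, $1\le j\le N$. Let $X^{(j)}$ be obtained by replacing
$\zeta_j$ with an independent copy. This leaves $Y_n$ unchanged for $n<j$,
and changes it by at most $c\lambda^{n-j}$ in $L^{2q}$ for $n\ge j$. So
$\|X-X^{(j)}\|_q\le c$ by (\ref{eq:lip}). The martingale differences
\begin{align*}
m_j&=\E[X\mid\zeta_0,\dots,\zeta_j]-\E[X\mid\zeta_0,\dots,\zeta_{j-1}]\\
&=\E[X-X^{(j)}\mid\zeta_0,\dots,\zeta_j],\qquad 0\le j\le N,
\end{align*}
thus satisfy $\|m_j\|_q\le c$, and their sum is
$X-\E X=X-N\partial^\alpha SF$. By (\ref{eq:burk}) and the preceding
paragraph,
\begin{equation}\label{eq:point}
\sup_{w\in Q}\big\|\partial^\alpha(S_NF-SF)(w)\big\|_q\le cN^{-1/2}
\qquad\text{for every }\alpha .
\end{equation}

\emph{The supremum.} A smooth function $v$ on a compact interval $I$
satisfies $\sup_I|v|\le|I|^{-1}\int_I|v|+\int_I|v'|$. Applying this in each
variable in turn, we get for smooth $v$ on $Q$
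\[
\sup_Q|v|\le c\sum_{\beta\in\{0,1\}^d}\int_Q|\partial^\beta v|\,dw .
\]
Take $v=\partial^\alpha(S_NF-SF)$. By Minkowski's inequality and
(\ref{eq:point}), its supremum over $Q$ is $O_M(N^{-1/2})$. Finitely many
cubes $Q$ cover $w(D_\theta)$, and the map $\theta\mapsto w(\theta)$ is
$C^3$. The chain rule now gives (\ref{eq:unif}).
\end{pf}

\end{document}
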